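# Exact Equilibria for the Fluid-Cable Interaction Problem in a Stokes Flow of Arbitrary Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the model of Murea and Maday: a clamped cable, described by linear beam equations, lies in a steady three-dimensional exterior Stokes flow whose domain depends on the displacement. These authors use the contact force as a control and treat the no-slip condition by least squares. They obtain a minimizer on compact sets of controls and ask when the minimum is zero.

We prescribe the velocity at infinity and prove that the coupled problem has an exact solution, with square integrable contact force, without any restriction on the size of the velocity, the loads or the stiffness. The minimum is therefore zero whenever the admissible set contains a sufficiently large ball of $L^2$.

The displacement grows at most exponentially with the wind speed. For an unloaded cable with symmetric cross section in a cross wind, we construct equilibria with exponential growth, and we compute their rate and their limiting shape.

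**AMS Mathematics Subject Classification.** 74F10, 76D07, 49J20, 35R35

**Key words.** fluid-structure interaction, free boundary problem, optimal control, large data, exterior Stokes flow, slender body

## 1 Introduction

A cable clamped at both ends is bent by a steady wind, and its new position changes the flow around it. We look for a position in which the elastic and hydrodynamic forces balance.

Murea and Maday [15] describe the fluid by the Stokes equations and the cable by linear beam equations. They apply the same unknown surface force to both, and minimize the norm of the resulting fluid velocity on the contact surface. Their main theorem gives a minimizer when the force ranges over a compact subset of $L^2$. The minimizer solves the coupled problem only if its cost is zero, and they leave open when this happens.

The closest existence results for the coupled problem, such as the one of Bianca, Bocchi and Gazzola [1] for a beam in a wind tunnel, require small data or a stiff structure. The obstacle is that the cable is at rest, so the energy identity of the fluid does not bound the displacement $u$.

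Let $\mu$ be the viscosity, $U$ the velocity at infinity and $D$ the stiffness. The elastic work is $D\|u\|^2$. A strongly deformed cable can have length of order $\|u\|$, which suggests a hydrodynamic work of order $\mu|U|\,\|u\|^2$. Comparing the two would force $\mu|U|/D$ to be small.

We show that the hydrodynamic work is smaller by a factor $\log\|u\|$, uniformly over all shapes of the cable. This gives two results for the model of [15].

- Theorem 1 gives an equilibrium for data of any size, and a control of zero cost. In the absence of loads, every equilibrium satisfies $\|u\|\le C\exp(C\mu|U|/D)$. The theorem also replaces compactness of the admissible set by weak compactness.
- Theorem 2 shows that the exponential cannot be removed. It concerns an unloaded cable with symmetric cross section in a cross wind.

## 2 Notations

We write $x=(x_1,x')$ with $x'=(x_2,x_3)$, and identify $\mathbb R^2$ with $\{0\}\times\mathbb R^2$. The cross section $S\subset\mathbb R^2$ is a bounded connected Lipschitz domain containing $0$. We fix $\rho\ge1$ such that $\overline S$ lies in the disc $B_\rho$. **The letter $C$ denotes constants depending only on $S$ and on the length $L$.**

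Displacements belong to
$$H=H_0^2(]0,L[)^2,\qquad (u,\psi)_H=\int_0^L u''\cdot\psi''\,dx_1 .$$
Extended by zero, they are $C^1$ functions on $\mathbb R$. The map $T_u(x)=(x_1,x'+u(x_1))$ is a volume preserving $C^1$ diffeomorphism of $\mathbb R^3$. We set
$$\Omega_0^S=\,]0,L[\times S,\qquad \Omega_u^S=T_u(\Omega_0^S),\qquad \Omega_u^F=\mathbb R^3\setminus\overline{\Omega_u^S},$$
$$\Gamma_0=\,]0,L[\times\partial S,\qquad \Sigma=\{0,L\}\times S .$$
Both $\Omega_u^S$ and $\Omega_u^F$ are connected Lipschitz domains, and their common boundary is connected.

For $\Omega=\mathbb R^3$ or $\Omega_u^F$, let $W^1(\Omega)=\{w\in L^6;\ \nabla w\in L^2\}$, normed by $\|\nabla w\|_2$. This is the weighted space of [15]. We put
$$\widehat W=\{\widehat w\in W^1(\Omega_0^F)^3;\ \widehat w=0\text{ on }\Sigma\},\qquad \widehat W_0=\{\widehat w\in\widehat W;\ \widehat w=0\text{ on }\Gamma_0\},\qquad \widehat Q=L^2(\Omega_0^F),$$
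$$V=\{w\in W^1(\mathbb R^3)^3;\ \operatorname{div}w=0\},\qquad ((v,w))=\int_{\mathbb R^3}\nabla v:\nabla w\,dx .$$
A *lifting* of $\psi\in H$ is a field $w\in V$ such that $w(x)=\psi(x_1)$ in $\Omega_u^S$.

The data are
$$\mu>0,\qquad D>0,\qquad U\in\mathbb R^3,\qquad f^S\in H',\qquad f^F\in (L^{6/5}\cap L^2)(\mathbb R^3)^3,$$
where $f^S$ and $f^F$ are the loads on the cable and on the fluid. We set $\alpha=\mu|U|/D$. Finally, $v_\infty$ is a smooth field which vanishes near $\overline{\Omega_0^S}$ and equals $U$ outside a ball.

## 3 Mixed formulations for the fluid in the fixed exterior domain

Following [15], we pull the fluid equations back by $T_u$. Let $\nabla_u\widehat w=\nabla\widehat w\,(\nabla T_u)^{-1}$, $\operatorname{div}_u=\operatorname{tr}\nabla_u$, and
$$\mathcal R_u(\widehat v,\widehat p;\widehat w)=\int_{\Omega_0^F}\big(\mu\nabla_u\widehat v:\nabla_u\widehat w-\widehat p\operatorname{div}_u\widehat w-(f^F\circ T_u)\cdot\widehat w\big)\,dx .$$

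**Lemma 1.** *Let $X$ be $\widehat W$ or $\widehat W_0$. For $u\in H$ and $g\in X'$, there is a unique $(\widehat v,\widehat p)\in(v_\infty+X)\times\widehat Q$ such that*
$$\mathcal R_u(\widehat v,\widehat p;\widehat w)=\langle g,\widehat w\rangle\quad\forall\widehat w\in X,\qquad \operatorname{div}_u\widehat v=0 .$$
*It depends continuously on $(u,g)$ for the norm of $C^1([0,L])^2\times X'$.*

**Proof.** After the change of variables $T_u$, the principal form is $\mu$ times the Dirichlet integral on $\Omega_u^F$, so it is coercive. In an exterior Lipschitz domain, the divergence maps the $W^1$ fields with zero trace onto $L^2$ [6, §III.3]. By Brezzi's theorem [3], the operator of the system is an isomorphism from $X\times\widehat Q$ onto its dual.

Its coefficients are polynomials in $u'$. Hence the operator and its inverse depend continuously on $u\in C^1$ in operator norm. Since $T_u$ preserves volume, approximation of $f^F$ by continuous compactly supported functions shows that $u\mapsto f^F\circ T_u\in L^{6/5}$ is continuous too. □

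Let $(\widehat v_u,\widehat p_u)$ be the solution for $X=\widehat W_0$ and $g=0$. It describes the flow past the fixed body $\Omega_u^S$ with the no-slip condition. We denote by $v_u\in U+V$ the extension by zero of $\widehat v_u\circ T_u^{-1}$.

The force exerted on the cable is defined by
$$\langle F(u),\psi\rangle=-\mathcal R_u(\widehat v_u,\widehat p_u;\widehat w),\qquad \widehat w\in\widehat W,\quad \widehat w=\psi(x_1)\text{ on }\Gamma_0. \tag{3.1}$$
The right side does not depend on the choice of $\widehat w$. Taking $\widehat w=\eta(x')\psi(x_1)$ with a fixed cut-off $\eta$, we obtain from Lemma 1 that
$$u\mapsto F(u)\ \text{ is continuous from the } C^1\text{ norm into }H^{-1}(]0,L[)^2. \tag{3.2}$$
If $w$ is a lifting of $\psi$, the choice $\widehat w=w\circ T_u$ gives
$$\langle F(u),\psi\rangle=-\mu((v_u,w))+\int_{\Omega_u^F}f^F\cdot w\,dx. \tag{3.3}$$
For these divergence-free fields, $((v_u,w))$ is twice the scalar product of the symmetric gradients. Thus $F(u)$ is the force produced by the Cauchy stress.

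**Definition.** A displacement $u\in H$ is an *equilibrium* if
$$D(u,\psi)_H=\langle F(u)+f^S,\psi\rangle\qquad\forall\psi\in H. \tag{3.4}$$

We next show that the contact force is an admissible control. For a bounded Lipschitz domain $\Omega\subset\mathbb R^3$ and $\lambda\in L^2(\partial\Omega)^3$, the single layer potential is the pair $(v,p)\in V\times L^2(\mathbb R^3)$ solving $-\mu\Delta v+\nabla p=\lambda\,d\sigma$. We use the following theorem of Fabes, Kenig and Verchota [5]; see also [12].

*If $\partial\Omega$ is connected, every $g\in H^1(\partial\Omega)^3$ with $\int_{\partial\Omega}g\cdot n\,d\sigma=0$ is the trace of the velocity of a single layer potential with density in $L^2(\partial\Omega)^3$.*

**Proposition 1.** *For every $u\in H$, there is a unique $\widehat\lambda_u\in L^2(\Gamma_0)^3$ such that*
$$\mathcal R_u(\widehat v_u,\widehat p_u;\widehat w)=\int_{\Gamma_0}\widehat\lambda_u\cdot\widehat w\,d\sigma\qquad\forall\widehat w\in\widehat W .$$

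**Proof.** Let $\Omega=\Omega_u^S$, with outer normal $n$. Let $(v^0,p^0)\in V\times L^2$ solve the Stokes system in $\mathbb R^3$ with right side $1_{\Omega_u^F}f^F$. Then $v^0\in H^2_{loc}$, so the trace of $-U-v^0$ belongs to $H^1(\partial\Omega)^3$. It also has zero flux. Hence it is the trace of a single layer potential $(v^1,p^1)$ with density $\lambda\in L^2$.

The pair $v=U+v^0+v^1$, $p=p^0+p^1$ solves the homogeneous Stokes system in $\Omega$, with $v=0$ on $\partial\Omega$. So $v=0$ and $p$ equals a constant $c$ in $\Omega$. For all $w\in W^1(\mathbb R^3)^3$, it follows that
$$\int_{\Omega_u^F}(\mu\nabla v:\nabla w-p\operatorname{div}w-f^F\cdot w)\,dx=\int_{\partial\Omega}(\lambda+cn)\cdot w\,d\sigma .$$
By the uniqueness in Lemma 1, $(v,p)\circ T_u=(\widehat v_u,\widehat p_u)$ in $\Omega_0^F$. We take for $\widehat\lambda_u$ the product of $(\lambda+cn)\circ T_u$ and the surface Jacobian of $T_u$, which is bounded. Uniqueness holds because the traces of $\widehat W$ are dense in $L^2(\Gamma_0)^3$. □

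## 4 Divergence-free liftings around a strongly deformed cable

The constants of Lemma 1 depend on $u$. To estimate (3.3) for large $u$, we construct the liftings explicitly.

Let $\mathcal F$ be the Fourier transform in $x'$. For scalar or vector functions on $\mathbb R^2$, we set
$$[h]^2=\int_{\mathbb R^2}(|\xi|+|\xi|^4)\,|\mathcal Fh|^2\,d\xi\ \le\ C\|h\|_{H^2}^2 .$$
We fix $\theta\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-L,L]$, and write $\nabla^\perp=(\partial_3,-\partial_2)$.

**Lemma 2.** *For $g\in C_c^\infty(\mathbb R^2)$ and $h\in C_c^\infty(\mathbb R^2)^2$, there is $w\in V$ such that*
$$w(x)=\big(g(x')-x_1\operatorname{div}h(x'),\ h(x')\big)\ \text{ for }0\le x_1\le L,\qquad \|\nabla w\|_2\le C([g]+[h]).$$

**Proof.** Put $\kappa=|\xi|/(1+|\xi|)$ and $\vartheta(t)=t\theta(t)$. Define $w=(w_1,w')$ by
$$\mathcal Fw_1=\theta(\kappa x_1)\mathcal Fg-\kappa^{-1}\vartheta(\kappa x_1)\,i\xi\cdot\mathcal Fh,$$
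$$\mathcal Fw'=i\xi|\xi|^{-2}\kappa\,\theta'(\kappa x_1)\mathcal Fg+\vartheta'(\kappa x_1)\mathcal Fh .$$
Then $\operatorname{div}w=0$. Since $\kappa\le1$, the field has the stated values for $0\le x_1\le L$.

Each of the four terms has the form $c(\xi)\beta(\kappa x_1)$, with $\beta\in C_c^\infty$ and $|c|\le(1+|\xi|)(|\mathcal Fg|+|\mathcal Fh|)$. Its contribution to $\|\nabla w\|_2^2$ is at most
$$C\int|c|^2\big(\kappa+|\xi|^2/\kappa\big)\,d\xi\le C\int|\xi|(1+|\xi|)^3\big(|\mathcal Fg|^2+|\mathcal Fh|^2\big)\,d\xi\le C([g]^2+[h]^2).$$
Finally $w\in L^2$, because $1/\kappa$ is locally integrable in the plane. Hence $w\in V$. □

Let $\gamma=u([0,L])\subset\mathbb R^2$, and let $\gamma_r$ be its open $r$-neighbourhood. The cable is contained in $[0,L]\times\gamma_\rho$.

Let $\chi_r$ be the mollification at scale $r$ of the indicator function of $\gamma_{2r}$. It equals $1$ on $\gamma_r$, vanishes outside $\gamma_{3r}$, and satisfies $|\nabla^m\chi_r|\le Cr^{-m}$ for $m\le2$.

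**Lemma 3.** *Let $\ell\ge4\rho^2$ and $\int_0^L|u'|\le\ell$. There is $\chi\in C_c^\infty(\mathbb R^2)$, equal to $1$ on $\gamma_{2\rho}$, such that for every smooth function $k$,*
$$[\chi\,k(\cdot/\ell)]^2\le C\,\|k\|^2_{C^2(\overline{B_4})}\ \frac{\ell}{\log\ell}.$$

**Proof.** Let $N=\lfloor\log_2(\ell/\rho)\rfloor$, so that $N\ge\frac12\log_2\ell$. Put $r_j=2^j\rho$ and
$$\chi=\frac1N\sum_{j=1}^N\chi_{r_j}.$$
Since $r_j\le\ell$ and $0\in\gamma$, the set $\gamma_{3r_j}$ lies in $B_{4\ell}$ and has area at most $Cr_j\ell$.

Normalize $\|k\|_{C^2(\overline{B_4})}=1$ and set $k_j=\chi_{r_j}k(\cdot/\ell)$. Then $\|\nabla^mk_j\|_2^2\le C\ell r_j^{1-2m}$ for $m\le2$. For $i\le j$,
$$\int(|\xi|+|\xi|^4)|\mathcal Fk_i||\mathcal Fk_j|\,d\xi\le C\big(\|k_i\|_2\|\nabla k_j\|_2+\|\nabla^2k_i\|_2\|\nabla^2k_j\|_2\big)\le C\ell\,2^{(i-j)/2}.$$
Summing over $i$ and $j$ gives $[\sum_jk_j]^2\le CN\ell$. We divide by $N^2$. □

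The next lemma turns an approximate lifting into an exact one.

**Lemma 4.** *Let $u,\psi\in H$, $h\in C_c^\infty(\mathbb R^2)^2$ and $\delta\ge0$. Assume that*
$$\operatorname{div}h=0\ \text{ and }\ |\nabla h|\le\delta\ \text{ in }\gamma_{2\rho},\qquad |\psi-h\circ u|\le\delta\ \text{ on }[0,L].$$
*Then $\psi$ has a lifting $w$ such that*
$$\|\nabla w\|_2\le C\big([h]+\|\psi'\|_2+\delta(1+\|u'\|_2)\big).$$

**Proof.** Lemma 2 with $g=0$ gives a field $w^1$ equal to $(0,h(x'))$ in the cable.

For $x_1\in\mathbb R$ and $|x'-u(x_1)|<2\rho$, put $b(x)=\psi(x_1)-h(x')$. Then $|b|+|\nabla_{x'}b|\le C\delta$, and $b(x_1,\cdot)$ is divergence-free in this disc. Let $\Psi(x_1,\cdot)$ be its stream function, normalized at the centre:
$$\nabla^\perp\Psi=b,\qquad \Psi(x_1,u(x_1))=0 .$$
The function $\Psi$ and its derivatives in $x'$ of order at most two are bounded by $C\delta$.

We have $\nabla^\perp\partial_1\Psi=\psi'$. Differentiating the normalization gives $|\partial_1\Psi|\le\delta|u'|$ at the centre. Hence $|\partial_1\Psi|\le C(|\psi'|+\delta|u'|)$ in the whole disc.

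Choose $\eta\in C_c^\infty(B_{2\rho})$ equal to $1$ on $B_\rho$, and set
$$w^2=\theta(x_1)\Big(0,\ \nabla^\perp\big(\eta(x'-u(x_1))\,\Psi\big)\Big).$$
This field is Lipschitz and divergence-free, and it equals $(0,b)$ in the cable. It satisfies $|\nabla w^2|\le C(|\psi'|+\delta+\delta|u'|)$. Its support is bounded in $x_1$ independently of $u$, and each section of the support has area at most $4\pi\rho^2$. We take $w=w^1+w^2$. □

Until the end of Section 5, we set
$$\ell=4\rho^2+L^{3/2}\|u\|_H .$$
Then $\int_0^L|u'|\le\ell$ and $\|u'\|_2+\|u''\|_1\le C\ell$. The following lemma limits the accumulation of the curve $\gamma$ near a point.

**Lemma 5.** *For all $a\in\mathbb R^2$, we have $\displaystyle\int_{\gamma_{6\rho}}\frac{dy}{|a-y|}\le C\ell^{1/3}$.*

**Proof.** Let $r\ge\rho$ and $i\in\{2,3\}$. Put $\beta(t)=\max(-r,\min(t-a_i,r))$. Since $u'$ vanishes at both ends,
$$\int_{\{|u_i-a_i|<r\}}|u_i'|^2=\int_0^L(\beta(u_i))'\,u_i'=-\int_0^L\beta(u_i)\,u_i''\le Cr\ell .$$
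By the Cauchy-Schwarz inequality, the length of the curve inside $B(a,r)$ is at most $C\sqrt{r\ell}$.

Let $y_1,\dots,y_n$ be a maximal $\rho$-separated subset of $\gamma\cap B(a,7r)$. The discs $B(y_j,7\rho)$ cover $\gamma_{6\rho}\cap B(a,r)$. The discs $B(y_j,\rho/2)$ are disjoint and lie in $B(a,8r)$. If $n\ge2$, the curve leaves each of these smaller discs, so each contains a length at least $\rho/2$ of it. In all cases $n\le C\sqrt{r\ell}$, and therefore
$$|\gamma_{6\rho}\cap B(a,r)|\le C\sqrt{r\ell}.$$
Take $r_1=\rho\ell^{1/3}$. We split the integral over $B(a,r_1)$ and the dyadic annuli around it. This gives the bound $2\pi r_1+C\sum_{j\ge1}(\ell/2^jr_1)^{1/2}\le C\ell^{1/3}$. □

**Proposition 2.** *For every $u\in H$,*
$$|\langle F(u),u\rangle|\le C\Big(\mu|U|\,\frac{\ell^2}{\log\ell}+\|f^F\|_{6/5}\,\ell^{3/2}\Big). \tag{4.1}$$

**Proof.** Let $\chi$ be given by Lemma 3.

I) We estimate the flow. Lemma 2 with $g=U_1\chi$ and $h=(U_2,U_3)\chi$ gives $w^U\in V$, equal to $U$ in the cable, with
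$$\|\nabla w^U\|_2^2\le C|U|^2\ell/\log\ell .$$
The field $y=v_u-U+w^U$ is a lifting of $0$. By (3.3), $\mu((v_u,y))=\int_{\Omega_u^F}f^F\cdot y$. The Sobolev inequality in $\mathbb R^3$ yields $\mu\|\nabla y\|_2\le\mu\|\nabla w^U\|_2+C\|f^F\|_{6/5}$. Hence
$$\mu\|\nabla v_u\|_2\le C\Big(\mu|U|\sqrt{\ell/\log\ell}+\|f^F\|_{6/5}\Big). \tag{4.2}$$

II) We lift $u$ itself. In the cable, $u(x_1)$ differs from $x'$ by at most $\rho$. We therefore start from the planar field $x'$ and remove its divergence near $\gamma$. Put
$$h_0(x')=\frac1\pi\int_{\mathbb R^2}\frac{x'-y}{|x'-y|^2}\,\chi_{2\rho}(y)\,dy,\qquad h=\chi\,x'-\chi_{2\rho}\,h_0 .$$
Then $\operatorname{div}h_0=2\chi_{2\rho}$. Putting the derivatives on $\chi_{2\rho}$ and using Lemma 5, we get $|\nabla^mh_0|\le C\ell^{1/3}$ for $m\le2$.

In $\gamma_{2\rho}$ we have $h=x'-h_0$. So Lemma 4 applies with $\psi=u$ and $\delta=C\ell^{1/3}$. Lemma 3 with $k(x')=x'$, and the bound $|\gamma_{6\rho}|\le C\ell$, give
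$$[\chi x']^2\le C\ell^3/\log\ell,\qquad [\chi_{2\rho}h_0]^2\le C\ell^{5/3}.$$
Thus $u$ has a lifting $w$ with
$$\|\nabla w\|_2\le C\big(\sqrt{\ell^3/\log\ell}+\ell^{4/3}\big)\le C\sqrt{\ell^3/\log\ell}. \tag{4.3}$$

III) We insert (4.2) and (4.3) in (3.3), and use $\|w\|_6\le C\|\nabla w\|_2$ for the last term. This gives (4.1). □

## 5 Existence of an optimal control with zero cost

For $\widehat K\subset L^2(\Gamma_0)^3$, the problem $\mathcal P$ is
$$\inf J(\widehat\lambda),\qquad J(\widehat\lambda)=\tfrac12\|\widehat v\|^2_{L^2(\Gamma_0)},$$
subject to

a) $\widehat\lambda\in\widehat K$;

b) $u\in H$ and $D(u,\psi)_H=-\int_{\Gamma_0}\widehat\lambda\cdot\psi(x_1)\,d\sigma+\langle f^S,\psi\rangle$ for all $\psi\in H$;

c) $(\widehat v,\widehat p)\in(v_\infty+\widehat W)\times\widehat Q$, $\ \operatorname{div}_u\widehat v=0$, and $\mathcal R_u(\widehat v,\widehat p;\widehat w)=\int_{\Gamma_0}\widehat\lambda\cdot\widehat w\,d\sigma$ for all $\widehat w\in\widehat W$.

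By the Lax-Milgram theorem and Lemma 1, each control determines a unique state. The problem of [15] is the case $\mu=1$, $U=0$, $f^F=0$.

**Theorem 1.** *Let $\mu,D>0$, $U\in\mathbb R^3$, $f^S\in H'$ and $f^F\in(L^{6/5}\cap L^2)(\mathbb R^3)^3$ be arbitrary.*

*(i) There exists an equilibrium. Every equilibrium satisfies*
$$\|u\|_H\le C\Big(e^{C\mu|U|/D}+\frac{\|f^F\|_{6/5}^2}{D^2}+\frac{\|f^S\|_{H'}}{D}\Big), \tag{5.1}$$
*where $C$ depends only on $S$ and $L$.*

*(ii) The map $u\mapsto\widehat\lambda_u$ is a bijection from the set of equilibria onto the set of zeros of $J$ in $L^2(\Gamma_0)^3$. Consequently there is $r_*<\infty$, depending on the data, with the following property: if $\widehat K$ contains the closed ball of centre $0$ and radius $r_*$, then $\mathcal P$ has an optimal solution and its optimal value is zero. This applies in particular to $\widehat K=L^2(\Gamma_0)^3$.*

*(iii) If $\widehat K$ is non-empty and weakly compact, then $\mathcal P$ has an optimal solution. Its optimal value is zero if and only if $\widehat K$ contains $\widehat\lambda_u$ for some equilibrium $u$.*

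**Proof.** I) Define $\mathcal T:H\to H$ by
$$D(\mathcal Tu,\psi)_H=\langle F(u)+f^S,\psi\rangle\qquad\forall\psi\in H .$$
The embedding of $H$ in $C^1$ is compact. By (3.2), $\mathcal T$ is continuous and compact. Its fixed points are the equilibria.

Suppose that $u=t\mathcal Tu$ with $0\le t\le1$ and $\|u\|_H\ge1$. Then $\ell/C\le\|u\|_H\le C\ell$. We take $\psi=u$, use (4.1), and divide by $D\|u\|_H^2$:
$$1\le C\Big(\frac{\alpha}{\log\ell}+\frac{\|f^F\|_{6/5}}{D\,\ell^{1/2}}+\frac{\|f^S\|_{H'}}{D\,\ell}\Big).$$
One of the three terms in the bracket is at least $1/(3C)$, and each case implies (5.1). That bound is trivial when $\|u\|_H<1$.

A continuous compact map of a Banach space has a fixed point if the solutions of $u=t\mathcal Tu$, $0\le t\le1$, form a bounded set (Leray-Schauder theorem, [8, Theorem 11.3]). This proves (i).

II) By (3.1) and Proposition 1, for every $u\in H$,
$$\langle F(u),\psi\rangle=-\int_{\Gamma_0}\widehat\lambda_u\cdot\psi(x_1)\,d\sigma. \tag{5.2}$$
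If $u$ is an equilibrium, then $(u,\widehat v_u,\widehat p_u)$ is the state associated with $\widehat\lambda_u$. So $J(\widehat\lambda_u)=0$, and $\widehat\lambda_u$ determines $u$ through b).

Conversely, let $J(\widehat\lambda)=0$, with state $(u,\widehat v,\widehat p)$. Then $\widehat v\in v_\infty+\widehat W_0$, so $(\widehat v,\widehat p)=(\widehat v_u,\widehat p_u)$ by Lemma 1. Proposition 1 gives $\widehat\lambda=\widehat\lambda_u$. By (5.2), equation b) is then (3.4). Together with (i), this proves (ii).

III) Let $\widehat\lambda_n\rightharpoonup\widehat\lambda$ weakly in $L^2(\Gamma_0)^3$. The maps $\psi\mapsto\psi(x_1)$ from $H$, and $\widehat w\mapsto\widehat w|_{\Gamma_0}$ from $\widehat W$, into $L^2(\Gamma_0)^3$ are compact. Hence the right sides of b) and c) converge strongly in $H'$ and $\widehat W'$.

It follows that $u_n\to u$ in $H$. By Lemma 1, the fluid states converge strongly. So $J$ is weakly sequentially continuous, and it attains its minimum on $\widehat K$. The last assertion of (iii) follows from (ii). □

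**Remark.** Theorem 1 of [15] is contained in (iii), and (ii) answers the open problem stated at the end of that paper. If $U=0$ and $f^F=0$, as in the equations written there, the only control of zero cost is $\widehat\lambda=0$. This is why we have included the wind in the state equation.

**Remark.** By step III, we can take for $r_*$ the smallest norm of a zero of $J$. Its value is not needed in order to approximate a solution. Indeed, for $\varepsilon>0$, the functional $J+\varepsilon\|\cdot\|^2$ has a minimizer $\widehat\lambda_\varepsilon$ on $L^2(\Gamma_0)^3$, and
$$J(\widehat\lambda_\varepsilon)+\varepsilon\|\widehat\lambda_\varepsilon\|^2\le\varepsilon r_*^2 .$$
As $\varepsilon\to0$, every weak limit point has zero cost, hence norm exactly $r_*$. So a subsequence converges strongly to the contact force of an equilibrium.

**Remark.** Steady solutions with a deformable structure were obtained for small data by Grandmont [9], by Galdi and Kyed [7] in an exterior domain, and by Bianca, Bocchi and Gazzola [1] and Mikuš and Muha [11] for beams. The result of [14], for a plate and a compressible fluid, allows large data but needs a large stiffness. For a rigid body held by springs, large data are treated in [2]. These works include the inertia of the fluid and use other structures or geometries, so Theorem 1 does not contain them. Its contribution is to remove every size condition for a deformable structure with a linear elastic law.

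## 6 Exponential growth of the displacement in a cross wind

In this section we assume that
$$f^S=0,\qquad f^F=0,\qquad U=|U|e_2\neq0,\qquad S\text{ is invariant under }x_3\mapsto-x_3. \tag{6.1}$$

Put $M=L/2$ and $d(s)=\min(s,M-s)$. Let $\Phi$ be the convex set of scalar functions $\phi\in H_0^2(]0,L[)$ such that
$$\phi(L-s)=\phi(s),\qquad\phi(M)=1,\qquad \frac{d(s)}{2M^2}\le\phi'(s)\le\frac3M\ \text{ on }[0,M].$$
For $\Lambda>0$, the set $\Phi_\Lambda=\{\phi\in\Phi;\ \|\phi\|_{H^3}\le\Lambda\}$ is convex and compact in $C^2([0,L])$.

We consider the displacements $u=R\phi e_2$ with $\phi\in\Phi$ and $R\ge4\rho^2$. By reflection and uniqueness of the flow, $F(u)$ has no third component and is even with respect to $M$. By linearity,
$$F(R\phi e_2)=\mu|U|\,\frac{R}{\log R}\,G_R(\phi)\,e_2, \tag{6.2}$$
where $G_R(\phi)\in H^{-1}(]0,L[)$ does not depend on $\mu$ or $|U|$.

**Lemma 6.** *We have $\|G_R(\phi)\|_{H^{-1}}\le C$. Moreover, for every smooth $g:\mathbb R\to\mathbb R$ with $g(0)=0$,*
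$$\Big|\langle G_R(\phi),g(\phi)\rangle-2\pi\int_0^1g\Big|\le\frac{C_g}{\sqrt{\log R}},$$
*where $C_g$ depends only on $g$, $S$ and $L$.*

**Proof.** Let $a=L+2\rho$ and $Q=\,]-a,a[\,\times\,]-a,R+a[\,\times\,]-a,a[$. Choose $\chi_Q\in C_c^\infty(Q)$ equal to $1$ near the box $[0,L]\times[-\rho,R+\rho]\times[-\rho,\rho]$, which contains the cable. We take its derivatives up to order two bounded by $C$.

I) For $y\in H^1(Q)$,
$$\|y\|_{L^2(Q)}\le C\big(\|\nabla y\|_{L^2(Q)}+\sqrt R\,\|y\|_{L^\infty(\Omega_u^S)}\big). \tag{6.3}$$
Indeed, let $B_{\rho_0}\subset S$. If $0<x_2<R$ and $|x_3|<\rho_0$, the line through $x'$ parallel to $e_1$ meets the cable in a non-empty open set. Integration along these lines gives the estimate on $]-a,a[\,\times\,]0,R[\,\times\,]-\rho_0,\rho_0[$. Integration in $x_3$, and then in $x_2$, over distances bounded by $C$ extends it to $Q$.

II) We compare the flow with a line of Stokeslets. Let $\omega\ge0$ be smooth, supported in the unit ball of $\mathbb R^3$, with integral $1$. Put
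$$\mathcal O(x)=\frac1{8\pi}\Big(\frac I{|x|}+\frac{x\otimes x}{|x|^3}\Big),\qquad m(x)=\int_0^R\omega(x-se_2)\,ds,\qquad Z=\mathcal O*(me_2).$$
Then $m$ is supported in $Q$, $\|m\|_2\le C\sqrt R$, $Z\in V$, and
$$((Z,w))=\int m\,w_2\,dx\qquad\forall w\in V. \tag{6.4}$$

We have $Z(x)=\int_0^RP(x-se_2)\,ds$, where $P=(\omega*\mathcal O)e_2$. This kernel satisfies $|\nabla^jP(x)|\le C(1+|x|)^{-1-j}$ for $j\le2$, and
$$P(x)=\frac{e_2}{4\pi(1+|x_2|)}+O\big((1+|x_2|)^{-2}\big)\qquad\text{for }|x_1|,|x_3|\le a .$$
Integrating in $s$, we find that $E=Z-\frac{\log R}{2\pi}e_2$ satisfies in $Q$
$$|E|+|\nabla E|+|\nabla^2E|\le C\sigma(x_2),\qquad \sigma(t)=1+\Big|\log\frac{1+|t|}R\Big|+\Big|\log\frac{1+|R-t|}R\Big| .$$
Note that $\int_{-a}^{R+a}\sigma^2\le CR$.

Since $\operatorname{div}E=0$, we have $E=\operatorname{curl}A$ with
$$A_1=0,\qquad A_2=\int_0^{x_1}E_3(t,x')\,dt-\int_0^{x_3}E_1(0,x_2,t)\,dt,\qquad A_3=-\int_0^{x_1}E_2(t,x')\,dt .$$
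In $Q$, the field $A$ and its derivatives up to order two are bounded by $C\sigma(x_2)$. Hence $\widetilde E=\operatorname{curl}(\chi_QA)$ belongs to $V$, equals $E$ in the cable, and satisfies $\|\nabla\widetilde E\|_2\le C\sqrt R$.

III) The field $z=e_2-v_u/|U|\in V$ equals $e_2$ in the cable. By (3.3), it is orthogonal to the liftings of $0$. Define $Y\in V$ by
$$\frac{\log R}{2\pi}\,z=Z+Y .$$
Then $y=Y+\widetilde E$ vanishes in the cable, so $((Z+Y,y))=0$. By (6.4) and (6.3),
$$\|\nabla y\|_2^2=((\widetilde E,y))-\int m\,y_2\,dx\le C\sqrt R\,\|\nabla y\|_2 .$$
Therefore $\|\nabla Y\|_2\le C\sqrt R$. If $\psi$ is scalar and $w$ is a lifting of $\psi e_2$, then (3.3) and (6.2) give
$$\langle G_R(\phi),\psi\rangle=\frac{2\pi}R\Big(\int m\,w_2\,dx+((Y,w))\Big). \tag{6.5}$$

IV) The field $w=\psi(x_1)\big(0,\nabla^\perp(x_3\chi_Q(0,x'))\big)$ is a lifting of $\psi e_2$, and $\|w\|_{H^1}\le C\sqrt R\,\|\psi\|_{H^1}$. Formula (6.5) then proves the first assertion.

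V) Now let $\psi=g(\phi)$. The planar field $k(x')=(g(x_2),-x_3g'(x_2))$ is divergence-free. The curve $u$ has length $2R$. Take $\chi$ from Lemma 3 with $\ell=2R$, and put $h=\chi\,k(\cdot/R)$. Then
$$h\circ u=\psi e_2,\qquad |\nabla h|\le C_g/R\ \text{ in }\gamma_{2\rho},\qquad [h]^2\le C_gR/\log R .$$
Since $\|u'\|_2\le CR$ and $\|\psi'\|_2\le C_g$, Lemma 4 provides a lifting $w$ with $\|\nabla w\|_2^2\le C_gR/\log R$.

In the cable, $|w_2-g(x_2/R)|\le C_g/R$. By (6.3),
$$\|w_2-g(x_2/R)\|_{L^2(Q)}\le C_g\sqrt{R/\log R}.$$
Finally, $\big|\int m\,g(x_2/R)\,dx-R\int_0^1g\big|\le C_g$. Substituting these estimates in (6.5) gives the second assertion. □

Define $\zeta_R(\phi)$ and $\zeta(\phi)$ in $H_0^2(]0,L[)$ by
$$\zeta_R(\phi)''''=G_R(\phi),\qquad \zeta(\phi)''''=\pi|\phi'| .$$
Both functions are even with respect to $M$. By Lemma 6, $\|\zeta_R(\phi)\|_{H^3}\le C_1$ for all $\phi\in\Phi$, where $C_1$ depends only on $S$ and $L$.

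**Lemma 7.** *For every $\Lambda$, we have $\zeta_R(\phi)\to\zeta(\phi)$ in $C^2([0,L])$ as $R\to\infty$, uniformly for $\phi\in\Phi_\Lambda$.*

**Proof.** The set $\Phi_\Lambda$ is compact and $\zeta$ is continuous on it. So it suffices to show that $\zeta_{R_n}(\phi_n)\to\zeta(\phi)$ whenever $R_n\to\infty$ and $\phi_n\to\phi$ in $\Phi_\Lambda$.

For $g$ as in Lemma 6, $g(\phi_n)\to g(\phi)$ in $H_0^1$. Both assertions of that lemma together give
$$\langle G_{R_n}(\phi_n),g(\phi)\rangle\longrightarrow2\pi\int_0^1g=\int_0^L\pi|\phi'|\,g(\phi)\,dx_1 .$$

The functions $g(\phi)$ are dense among the elements of $H_0^1$ which are even with respect to $M$. Indeed, the smooth even functions which vanish near $0$ and are constant near $M$ are dense. Since $\phi'>0$ on $]0,M[$, each of them equals $g(\phi)$ for some $g\in C^1([0,1])$ with $g(0)=0$. Such a $g$ is a $C^1$ limit of polynomials vanishing at $0$.

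The $G_{R_n}(\phi_n)$ are even and bounded in $H^{-1}$, so they converge weakly to $\pi|\phi'|$. Hence $\zeta_{R_n}(\phi_n)\to\zeta(\phi)$ weakly in $H^3$, and strongly in $C^2$. □

Let
$$\Theta(t)=\sum_{n\ge0}\frac{(-1)^n\,t^{3n+2}}{(3n+2)!},$$
so that $\Theta'''=-\Theta$ and $\Theta(0)=\Theta'(0)=0$. Let $t_*\approx3.017$ be the first positive zero of $\Theta'$.

**Theorem 2.** *Assume (6.1). There is $\alpha_0$, depending only on $S$ and $L$, such that for every $\alpha=\mu|U|/D\ge\alpha_0$ there exists an equilibrium $u_\alpha=R_\alpha\phi_\alpha e_2$, with $\phi_\alpha\in\Phi$ and $R_\alpha=\max|u_\alpha|$. As $\alpha\to\infty$, these equilibria satisfy*
$$\frac{\log R_\alpha}{\alpha}\longrightarrow\frac{\pi L^3}{8\,t_*^3},\qquad \phi_\alpha(x_1)\longrightarrow1-\frac{\Theta\big(t_*|1-2x_1/L|\big)}{\Theta(t_*)}\quad\text{in }C^2([0,L]).$$
*In particular, the term $e^{C\alpha}$ in (5.1) cannot be replaced by $e^{o(\alpha)}$.*

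**Proof.** I) Let $\phi\in\Phi$ and $\zeta=\zeta(\phi)$. By symmetry, $\zeta'(M)=\zeta'''(M)=0$. Hence
$$\zeta'''=-\pi(1-\phi)\le0\qquad\text{on }[0,M]. \tag{6.6}$$
So $\zeta'$ is concave on $[0,M]$ and vanishes at both ends, and
$$\zeta(M)=\frac\pi2\int_0^Ms(M-s)\,(1-\phi(s))\,ds .$$
Since $\max(0,1-3s/M)\le1-\phi(s)\le1$, there are $\tau_\pm>0$, depending only on $L$, such that $2\tau_-\le\zeta(M)\le\tau_+/2$.

A non-negative concave function on $[0,M]$ with integral $1$ has its maximum between $1/M$ and $2/M$. It therefore lies between $d/M^2$ and $2/M$. Thus
$$\frac{d(s)}{M^2}\le\frac{\zeta'(s)}{\zeta(M)}\le\frac2M\qquad\text{on }[0,M]. \tag{6.7}$$
The same observation shows that $\sin^2(\pi s/L)$ belongs to $\Phi$. We fix $\Lambda\ge C_1/\tau_-$ so large that this function belongs to $\Phi_\Lambda$.

II) By Lemma 7, there is $R_0\ge4\rho^2$ such that, for $R\ge R_0$ and $\phi\in\Phi_\Lambda$,
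$$\zeta_R(\phi)(M)\in[\tau_-,\tau_+],\qquad \frac{\zeta_R(\phi)}{\zeta_R(\phi)(M)}\in\Phi_\Lambda .$$
For the second inclusion, we compare this quotient with $\zeta/\zeta(M)$. Their difference is uniformly small in $C^2$, and its derivative vanishes at $0$ and at $M$. That derivative is therefore $o(1)\,d(s)$, and (6.7) gives the inequalities defining $\Phi$. The $H^3$ norm of the quotient is at most $C_1/\tau_-$.

Let $\alpha\ge\alpha_0=(\log R_0)/\tau_-$. The map
$$(\phi,\tau)\longmapsto\Big(\frac{\zeta_R(\phi)}{\zeta_R(\phi)(M)},\ \zeta_R(\phi)(M)\Big),\qquad R=e^{\alpha\tau},$$
sends the compact convex set $\Phi_\Lambda\times[\tau_-,\tau_+]$ into itself. It is continuous by (3.2). By Schauder's theorem, it has a fixed point $(\phi_\alpha,\tau_\alpha)$.

With $R=R_\alpha=e^{\alpha\tau_\alpha}$, the fixed point satisfies $\tau_\alpha\phi_\alpha''''=G_R(\phi_\alpha)$. Hence
$$D\,(R\phi_\alpha)''''=\frac{DR}{\tau_\alpha}\,G_R(\phi_\alpha)=\mu|U|\,\frac R{\log R}\,G_R(\phi_\alpha).$$
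By (6.2), $R_\alpha\phi_\alpha e_2$ is an equilibrium.

III) Let $(\phi,\tau)$ be a limit point of $(\phi_\alpha,\tau_\alpha)$ as $\alpha\to\infty$. Lemma 7 gives $\tau\phi=\zeta(\phi)$. By (6.6), the function $y(s)=1-\phi(M-s)$ satisfies
$$y'''=-\frac\pi\tau\,y,\qquad y(0)=y'(0)=0,\qquad y'>0\text{ on }]0,M[,\qquad y'(M)=0,\qquad y(M)=1 .$$
So $y(s)$ is a non-zero multiple of $\Theta(ks)$, with $k^3=\pi/\tau$, and $kM$ is the first positive zero of $\Theta'$. This gives
$$\tau=\frac{\pi M^3}{t_*^3},\qquad y(s)=\frac{\Theta(t_*s/M)}{\Theta(t_*)} .$$
The limit point is unique, so the whole family converges. Since $\tau_\alpha=(\log R_\alpha)/\alpha$, the two limits follow. The last assertion holds because $R_\alpha\le L^{3/2}\|u_\alpha\|_H$. □

**Remark.** The logarithm in the drag of a slender body, the coefficient $2\pi$ for longitudinal motion, and the approximation by a line of Stokeslets are classical; see Cox [4]. Rigorous versions for thin filaments around a given regular centreline are due to Mori, Ohm and Spirn [13] and to Höfer, Prange and Sueur [10]. The averaging of cut-offs in Lemma 3 is the usual way of obtaining such a logarithm in capacity estimates. In our problem the cross section is fixed, and the slenderness is created by the unknown displacement. Proposition 2 must therefore hold uniformly over cables which may fold and come arbitrarily close to themselves.

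## Conclusions

For the Stokes-beam model with prescribed velocity at infinity, the least squares formulation of Murea and Maday is exact. Without constraint on the control, its minimizers exist for data of any size, and they are precisely the contact forces of the equilibria.

The bound on the displacement is exponential in $\mu|U|/D$. Under the symmetry assumptions (6.1), this growth is attained by a family of equilibria whose rate and limiting shape do not depend on the cross section.

We have not proved uniqueness of the equilibrium, estimated the radius $r_*$, or treated the inertia of the fluid. Theorem 2 describes the equations of the model; at such displacements, a real cable would require a nonlinear elastic law.
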